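\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,natbib,mathtools,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem*{theorem*}{Theorem}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ha}{\hat a}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\sign}{\textnormal{sign}}
\newcommand{\Ns}{N_{\textnormal{svm}}}
\newcommand{\No}{N_{\textnormal{opt}}}
\newcommand{\Nf}{N_{\textnormal{fp}}}
\newcommand{\eps}{\varepsilon}

\title{A sharp $6/\pi$ efficiency bound for the tuned Support Vector Machine with high-dimensional Gaussian features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The error of the soft-margin Support Vector Machine (SVM) is known exactly when the sample size $n$ and the dimension $p$ grow in proportion. We ask how the SVM with the best penalty compares with the best possible estimator. The features are standard Gaussian and the label is $y=\sign(a_0^Tx/\sqrt p+\eps)$, where the noise $\eps$ is symmetric and unimodal but otherwise unknown. In the proportional limit we prove the following. (1) For every finite noise variance and every target angle to $a_0$, the tuned SVM needs at most $6/\pi<1.91$ times the number of samples that the Bayes-optimal estimator needs under Gaussian noise of the same variance. It is therefore minimax within this factor. (2) No method has a smaller constant in the comparison with Gaussian noise. (3) Against the Bayes-optimal estimator for the true link, the factor is at most $6/\pi$ for noiseless and probit labels, at most $\pi^2/4$ for logistic labels, and at most logarithmic in the target angle for log-concave noise. (4) For noise with a bounded density, this last factor stays bounded over all signal strengths and target angles if and only if the noise has finite variance and the link has finite Fisher information.
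\end{abstract}

\section{Introduction}\label{sec:intro}
The Support Vector Machine \citep{cortes1995} uses the same loss whatever the mechanism behind the labels. For Gaussian features and a general link between a linear score and the label, \citet{liu2019} derived heuristically a system of equations for its error in proportional dimension, and with it a formula for the optimal penalty. Equations of this kind have since been proved in several models \citep{aubin2020,kammoun2021,taheri2021,loureiro2021}. They can be solved numerically for one link and one ratio $p/n$ at a time. They leave open whether the tuned SVM is a good method, that is, how many samples it wastes by ignoring the link. In this paper we bound the waste uniformly in the ratio $p/n$, the signal strength and the shape of a symmetric unimodal noise.

The smallest achievable error in this model was computed by \citet{opper1991} for noiseless labels and established for general links by \citet{barbier2019}. The closest work to ours is \citet{aubin2020}, who solved the equations for noiseless labels and observed that the tuned SVM comes very near to this limit. Another line of work designs the best loss for a known model \citep{kinouchi1996,bean2013,taheri2020,taheri2021}. We borrow from it the idea of measuring a loss by its correlation with a score function. In particular, \citet{taheri2021} show that tuned least squares is nearly optimal for weak logistic signals and loses ground for strong ones. For logistic and probit labels, finite-sample rates with unspecified constants are known for other estimators \citep{hsu2024,kuchelmeister2024,chardon2024}. To our knowledge, no bound on the efficiency of the SVM that is uniform in the dimension ratio and the signal strength was known, even for one of these two links. The form of our main result follows \citet{hodges1956}, who bounded the efficiency of rank and sign tests over whole classes of noise.

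\subsection{Problem formulation}
Let $a_0\sim N(0,I_p)$. Given $a_0$, we observe $n$ independent pairs $(x_i,y_i)$ with
\[x_i\sim N(0,I_p),\qquad y_i=\sign\brac{\frac{a_0^Tx_i}{\sqrt p}+\eps_i},\]
where $\eps_i$ is a copy of a noise variable $\eps$, independent of $x_i$. Throughout, $\eps$ is symmetric and unimodal: it has a density that is nonincreasing in $|t|$, possibly together with an atom at $0$. The \emph{link} is $\ell(t)=\Prob(\eps\le t)$, and we call such a link \emph{sigmoid}. The case $\eps=0$ gives noiseless labels. The SVM, without intercept, is
\[\ha=\arg\min_a \sum_{i=1}^n\brac{1-\frac{y_ix_i^Ta}{\sqrt p}}_++\lambda\norm{a}^2 .\]
We fix $\ell$ and $\lambda>0$, and let $n,p\to\infty$ with $p/n\to\delta\in(0,\infty)$.

A linear classifier at angle $\theta$ to $a_0$ has limiting misclassification rate
\[\frac12-\frac12\,\E\big[(2\ell(Z)-1)(2\Phi(Z\cot\theta)-1)\big],\]
which is strictly increasing in $\theta$. For a given link, comparing angles is thus the same as comparing test errors. The angle between $\ha$ and $a_0$ has a limit $\theta_*(\lambda,\delta)$, by Result~\ref{res:curve} below. For a target $\theta\in(0,\pi/2)$, the number of samples per feature needed by the tuned SVM is
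\[\Ns(\theta;\ell)=\inf\{N:\ \text{for every }\delta\le 1/N\text{ there is }\lambda>0\text{ with }\theta_*(\lambda,\delta)\le\theta\}.\]
Let $\No(\theta;\ell)$ be the infimum of the ratios $1/\delta$ at which some sequence of estimators has angle at most $\theta+o(1)$ to $a_0$ with probability tending to one. These estimators may know $\ell$ and may use unlimited computation. Clearly $\No\le\Ns$. Our questions are:
\begin{itemize}
\item[1] How large can $\Ns$ be if we know only the variance of the noise, and can another method guarantee much less?
\item[2] How large is $\Ns/\No$ for the standard links?
\item[3] Which feature of the link determines $\Ns$, and for which links is $\Ns/\No$ bounded?
\end{itemize}
Section~\ref{sec:gaussian} treats the first question and Section~\ref{sec:general} the other two. Section~\ref{sec:examples} works through specific links, and the proofs are in the appendix. The two main outside tools are the convex Gaussian min-max theorem and the overlap theorem of \citet{barbier2019}. We do not treat correlated features, an intercept, or finite-sample bounds.

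\subsection{Notations}
We write $Z$ for a standard normal variable independent of everything else, and $\varphi,\Phi$ for its density and distribution function. We set
\[w=2\varphi,\qquad w_0=w(0)=\sqrt{2/\pi},\qquad W=2\Phi-1,\qquad c_0=2-4/\pi=0.7267\ldots\]
The variable $V$ has density $w\ell$. It is the limit in law of $ya_0^Tx/\sqrt p$. We write $t_+$ and $t_-$ for the positive and negative parts of $t$, and $\log_+t=(\log t)_+$. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{The tuned SVM against Gaussian noise}\label{sec:gaussian}
We first put the equations of \citet{liu2019} in a form that can be compared with the optimal estimator. Fix $\theta\in(0,\pi/2)$ and define
\[H=V\cos\theta+Z\sin\theta,\qquad \eps_\theta=\frac{\eps+Z\sin\theta}{\cos\theta}.\]
Here $H$ is the normalized margin of a new point for a classifier at angle $\theta$, and $\eps_\theta$ is the noise that this classifier sees. Let $F$ and $f$ be the distribution function and density of $\eps_\theta$. Then $H$ has density $wF$. Define the score $\xi=f(H)/F(H)$ and the information $I_\theta=\E\xi^2$.

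For $b>0$ and $k>-b$, a \emph{ramp} is the function
\[U(h)=\min\brac{1,\frac{(k+b-h)_+}{b}}.\]
We abbreviate $U(H)$ to $U$ and set $I(U)=(\E U\xi)^2/\E U^2$.

\begin{result}\label{res:curve}
For every sigmoid link and all $\lambda,\delta>0$, the angle between $\ha$ and $a_0$ converges in probability to a number $\theta_*(\lambda,\delta)\in(0,\pi/2)$, which is continuous in $\lambda$. It equals $\theta$ if and only if some ramp satisfies
\begin{equation}\label{eq:main}
b\,\E U^2=\tan^2\theta\;\E U\xi,\qquad
\frac1\delta=\frac{\cos^4\theta}{\sin^2\theta\; I(U)},\qquad
2\lambda\delta=(k+b)\brac{\E UH+b\,\E U^2}.
\end{equation}
\end{result}
\noindent The convergence is known in substance from the works cited above. We include a short proof because our links need not be continuous. The optimal estimator satisfies the middle equation of \eqref{eq:main} with $I_\theta$ in place of $I(U)$. The ratio $I(U)/I_\theta\le1$ is a squared correlation, and tuning $\lambda$ amounts to choosing a ramp that resembles the score.

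Our main result bounds both sample sizes by the same explicit function,
\begin{equation}\label{eq:R}
R(\theta,\tau)=\cot^2\theta\,\sqrt{(\tau^2+\sin^2\theta)(\tau^2+\sin^2\theta+c_0\cos^2\theta)} .
\end{equation}
Let $\ell^{G}_\tau$ be the probit link with $\eps\sim N(0,\tau^2)$, where $\tau=0$ is allowed.

\begin{result}\label{res:main}
Let $\tau\ge0$ and $\theta\in(0,\pi/2)$.
\begin{enumerate}[(a)]
\item Every sigmoid link with $\E\eps^2\le\tau^2$ has $\Ns(\theta;\ell)\le 3R(\theta,\tau)$.
\item The probit link has $\No(\theta;\ell^G_\tau)\ge\frac\pi2R(\theta,\tau)$.
\end{enumerate}
Consequently, for every sigmoid link with $\E\eps^2\le\tau^2$,
\begin{equation}\label{eq:sixpi}
\Ns(\theta;\ell)\le\frac6\pi\,\No(\theta;\ell^G_\tau).
\end{equation}
\end{result}

\begin{result}\label{res:sharp}
Let $\ell^U_\tau$ be the link of uniform noise with variance $\tau^2$. For every $\theta\in(0,\pi/2)$,
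\[\lim_{\tau\to\infty}\frac{\No(\theta;\ell^U_\tau)}{\No(\theta;\ell^G_\tau)}=\frac6\pi .\]
Hence \eqref{eq:sixpi} fails with any smaller constant, for the SVM and for every other estimator.
\end{result}
\noindent Since the probit link belongs to the class in Result~\ref{res:main}, we also obtain a minimax statement.

\begin{corollary}\label{cor:minimax}
For all $\tau\ge0$ and $\theta\in(0,\pi/2)$, with suprema over sigmoid links with $\E\eps^2\le\tau^2$,
\[\sup_\ell\Ns(\theta;\ell)\le\frac6\pi\sup_\ell\No(\theta;\ell).\]
\end{corollary}
\noindent We claim that the constant is sharp only in \eqref{eq:sixpi}. It may not be sharp in Corollary~\ref{cor:minimax}. Two regimes help to read the bound.

\paragraph{The large noise case} As $\tau\to\infty$ a very large penalty suffices, and the SVM becomes the average of the vectors $y_ix_i$. Its sample size is then governed by the density of the noise at zero. For a given variance, this density is smallest for uniform noise, where its square is $\pi/6$ times the Gaussian value. This is the inequality behind the bound of \citet{hodges1956} for the sign test, and it explains the value of the constant. The content of Result~\ref{res:main} is that no other noise level or target angle is worse.

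\paragraph{The small noise case} When $\tau$ and $\theta$ are both small, $R$ is of order $(\tau+\theta)/\theta^2$. Averaging needs order $1/\theta^2$ samples per feature here, so it loses an unbounded factor. The SVM avoids this loss by giving weight only to points whose normalized margin is at most of order $\tau+\theta$. Its penalty lets it make this choice of scale for any noise shape.

\paragraph{Tuning without knowing the link} Hold out $\lceil\sqrt n\rceil$ points and let $L=\lfloor\log n\rfloor$. Fit the SVM to the other points for each $\lambda\in\{j2^{-L}:1\le j\le4^L\}$, and keep the fit with the fewest hold-out errors. By Hoeffding's inequality and a union bound, its test error is within $o(1)$ of the best in the grid, with probability tending to one. The grid eventually contains each positive dyadic rational, and $\theta_*$ is continuous in $\lambda$. The selected fit therefore has limiting angle at most $\inf_\lambda\theta_*(\lambda,\delta)$. One procedure thus achieves all our upper bounds, with no knowledge of $\ell$, $\tau$ or $\theta$.

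\section{The tuned SVM against the true link}\label{sec:general}
We now compare the SVM with an estimator that is optimal for the link that generated the data. In this section $\tau^2=\E\eps^2$. When the noise has a density, $\ell'(0)$ denotes its supremum. For many standard links the comparison has an explicit constant.

\begin{result}\label{res:mixture}
Let $\eps$ be a scale mixture of centered normal laws with $\tau<\infty$ and $\ell'(0)<\infty$. For every $\theta\in(0,\pi/2)$,
\[\Ns(\theta;\ell)\le12\,\tau^2\ell'(0)^2\;\No(\theta;\ell).\]
\end{result}
\noindent The factor does not change when the noise is rescaled, so it holds at every signal strength. To go beyond mixtures we need a lower bound on $\Ns$ as well. Up to universal constants, the tuned SVM depends on the link through the single number
\[\nu=\E e^{-\eps^2/2}=\E V/w_0\in(0,1].\]

\begin{result}\label{res:twosided}
For every sigmoid link, with no moment condition, and every $\theta\in(0,\pi/2)$,
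\[c\,\frac{\cot^2\theta}{\nu^2}\sqrt{1-\nu\cos\theta}\ \le\ \Ns(\theta;\ell)\ \le\ C\,\frac{\cot^2\theta}{\nu^2}\sqrt{1-\nu\cos\theta}.\]
\end{result}
\noindent For small noise of finite variance, $1-\nu$ is about $\tau^2/2$. The variance is thus the right parameter in Result~\ref{res:main}. The optimal estimator responds instead to the Fisher information of the link,
\[J=\int_{\{\ell>0\}}\frac{\ell'(t)^2}{\ell(t)}\,dt .\]
Write $\ell_\mu(t)=\ell(\mu t)$ for the link at signal strength $\mu$, and define the worst-case inefficiency
\[\mathcal K(\ell)=\sup_{\mu>0}\ \sup_{0<\theta<\pi/2}\ \frac{\Ns(\theta;\ell_\mu)}{\No(\theta;\ell_\mu)} .\]

\begin{result}\label{res:iff}
For every sigmoid link whose noise has a bounded density,
\[c\,\tau J\le\mathcal K(\ell)\le C\brac{1+\tau^2\ell'(0)^2+\tau^2J^2}.\]
In particular, $\mathcal K(\ell)$ is finite if and only if both $\tau$ and $J$ are finite.
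\end{result}
\noindent Log-concave noise can have $J=\infty$, but the loss is then mild.

\begin{result}\label{res:logconcave}
If the noise has a symmetric log-concave density, then for every $\theta\in(0,\pi/2)$,
\[\Ns(\theta;\ell)\le C(1+\log_+\cot\theta)\,\No(\theta;\ell).\]
For noise uniform on $[-1,1]$ and all small $\theta$, we have $\Ns(\theta;\ell)\ge c\log(1/\theta)\,\No(\theta;\ell)$.
\end{result}

\section{Examples}\label{sec:examples}
\subsection{The indicator and probit models}
Result~\ref{res:main} gives $\Ns\le(6/\pi)\No$ for noiseless labels and for probit labels of any strength. For noiseless labels the misclassification rate is $\theta/\pi$, and $R(\theta,0)\sim\sqrt{c_0}/\theta$ as $\theta\to0$. So for small $\delta$ the tuned SVM has error below $0.82\,\delta$, while no linear classifier has error below $0.42\,\delta$. The optimal value is about $0.442\,\delta$ \citep{opper1991}.

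\subsection{The logistic model}
The logistic law is a normal scale mixture \citep{stefanski1991}, with $\tau^2=\pi^2/3$ and $\ell'(0)=1/4$. By Result~\ref{res:mixture},
\[\Ns\le\frac{\pi^2}{4}\,\No<2.47\,\No\]
at every signal strength and every target error.

\subsection{Other links}
For Laplace noise, Result~\ref{res:mixture} gives the factor $6$. Student noise has $J<\infty$, so by Result~\ref{res:iff} the inefficiency is bounded exactly when there are more than two degrees of freedom. Cauchy noise and uniform noise both have $\mathcal K=\infty$, for different reasons. With Cauchy noise, distant mislabeled points force the SVM to use a wide margin. With uniform noise, the sharp edge of the link carries information that the SVM cannot exploit.

\appendix

\section{The two learning curves}\label{app:curves}
In the appendix we write $\rho=\cos\theta$, $s=\sin\theta$, $T=\tan^2\theta$ and $\bar F=1-F$. Let $H'=sV-\rho Z$. The pair $(H,H')$ has density $w(h)\varphi(h')\ell(\rho h+sh')$. We also have
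\[F(h)=\E\ell(\rho h+sZ),\qquad f(h)=\frac\rho s\,\E[Z\ell(\rho h+sZ)].\]
Since $0\le\ell\le1$, the variance of $\ell(\rho h+sZ)$ is at most $F(h)\bar F(h)$. These facts, the Cauchy--Schwarz inequality and the symmetry of $F$ give
\begin{equation}\label{eq:basic}
\E UH'=\tan\theta\;\E U\xi,\qquad f^2\le\frac{F\bar F}{T},\qquad I_\theta=\int\frac{wf^2}{F}=\int\frac{\varphi f^2}{F\bar F}.
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:m}
m:=\E\xi=\int wf=\E H=w_0\rho\nu .
\end{equation}
We will use two standard facts about unimodality \citep{dharmadhikari1988}. A convolution of symmetric unimodal laws is symmetric unimodal, so this holds for $\eps_\theta$. Every such law is a mixture of uniform laws on symmetric intervals.

\subsection{Proof of Result~\ref{res:curve}}
Condition on $a_0$ and let $e=a_0/\norm{a_0}$. Write $y_ix_i=V_ie+\zeta_i$ and $a=\sqrt p\,(\alpha e+v)$, with $\zeta_i$ and $v$ orthogonal to $e$. The $\zeta_i$ are standard Gaussian in $e^\perp$ and independent of the $V_i$. The $V_i$ have density $w(t)\ell(t\norm{a_0}/\sqrt p)$, which converges to the density of $V$. The SVM objective divided by $n$ is
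\begin{equation}\label{eq:po}
\max_{u\in[0,1]^n}\ \frac1n\sum_iu_i(1-\alpha V_i-\zeta_i^Tv)+\frac{\lambda p}{n}(\alpha^2+\norm v^2).
\end{equation}
It equals $1$ at the origin, so its minimizer lies in a ball of fixed radius.

We apply the convex Gaussian min-max theorem \citep{gordon1988,thrampoulidis2015}, which states the following. Let $P_S$ be the minimum of \eqref{eq:po} over a compact set $S$. Let $A_S$ be the same minimum after replacing $\sum_iu_i\zeta_i^Tv$ by $\norm v\sum_iu_iZ_i+\norm u\,g^Tv$, where $(Z_i)$ and $g$ are independent standard Gaussian vectors. Then $\Prob(P_S<t)\le2\Prob(A_S\le t)$. If $S$ is convex, also $\Prob(P_S>t)\le2\Prob(A_S\ge t)$.

For $\sigma\ge0$ and a function $U$ of $(V,Z)$ with values in $[0,1]$, put
\[\mathcal L(\alpha,\sigma;U)=\E[U(1-\alpha V-\sigma Z)]-\sigma\sqrt{\delta\,\E U^2}+\lambda\delta(\alpha^2+\sigma^2),\qquad\mathcal O=\max_U\mathcal L .\]
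In the auxiliary problem with $\norm v=\sigma$, the best direction of $v$ is that of $g$, for every $u$. What remains is $\mathcal O(\alpha,\sigma)$ computed with the empirical law of $(V_i,Z_i)$, and with $\norm g^2/n$ and $p/n$ in place of the two occurrences of $\delta$. On bounded sets, $\mathcal O$ is Lipschitz in the law of $(V,Z)$ for the Wasserstein-2 distance. Indeed, under a coupling we may transfer $U$ by conditional expectation, which keeps it in $[0,1]$ and does not increase $\E U^2$. So the auxiliary objective converges to $\mathcal O$ in probability, uniformly on bounded sets.

The function $\mathcal O$ is strongly convex. Its minimizer $(\alpha_*,\sigma_*)$ is therefore unique and continuous in $\lambda$. Apply the second inequality above to the ball, and the first to the part of the ball where $(\alpha,\norm v)$ is at a fixed distance or more from $(\alpha_*,\sigma_*)$. It follows that $(\alpha,\norm v)\to(\alpha_*,\sigma_*)$ in probability at the SVM solution.

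The function $\mathcal L$ is concave and weakly upper semicontinuous in $U$, so it has a saddle point. There $U\ne0$, since $U=0$ forces $\alpha=\sigma=0$, to which the best reply is $U=1$. Also $\sigma>0$. Otherwise $U=\indc{\alpha V<1}$ is independent of $Z$, and the best reply to it has $\sigma>0$. Thus the saddle points are the solutions of
\begin{gather*}
U=\min\brac{1,\frac{(1-\alpha V-\sigma Z)_+}{\gamma}},\qquad\gamma^2\,\E U^2=\sigma^2\delta,\\
2\lambda\delta\alpha=\E UV,\qquad2\lambda\delta\sigma=\E UZ+\frac{\sigma\delta}{\gamma},
\end{gather*}
with $\gamma,\sigma>0$. These are the equations of \citet{liu2019}. Write $(\alpha,\sigma)=r(\rho,s)$ with $\theta\in(0,\pi)$, and set $b=\gamma/r$ and $k+b=1/r$. Then $U$ is a ramp in $H$. After rotating the last two equations, the system becomes
\[b^2\,\E U^2=s^2\delta,\qquad b\,\E UH'=\rho s\delta,\qquad2\lambda\delta r=\E UH+b\,\E U^2 .\]
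As $\ell$ is nondecreasing and not constant, $\E UH'>0$. Hence $\rho>0$. By \eqref{eq:basic}, the system is equivalent to \eqref{eq:main}. \qed

\subsection{The optimal estimator}
Define $\Nf(\theta)=\rho^4/(s^2I_\theta)$. We use the following special case of Theorems 1 and 2 and Proposition 1 of \citet{barbier2019}, numbered as in the arXiv version. Their assumptions cover a Gaussian prior, Gaussian features and a binary label that depends on the linear score.

\begin{theorem*}
Let $a'$ be drawn from the posterior law of $a_0$. For all but countably many $\delta$, the overlap $|a_0^Ta'|/p$ converges in probability to the unique maximizer $q\in[0,1]$ of
\[\tfrac12\big(q+\log(1-q)\big)+\Psi(q)/\delta .\]
Here $\Psi(\cos^2\theta)=\E\log F(H)$, and its derivative is $\Psi'(\cos^2\theta)=I_\theta/(2\cos^2\theta)$.
\end{theorem*}
\noindent The function $\Psi$ is bounded, so $q<1$. Since $I_\theta\ge m^2$, we have $\Psi'\ge(\E V)^2/2$, so $q>0$. Writing $q=\cos^2\theta'$, the condition for a stationary point is $1/\delta=\Nf(\theta')$.

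\begin{lemma}\label{lem:opt}
With $\theta'$ ranging over $(0,\pi/2)$,
\[\inf_{\theta'\le\theta}\Nf(\theta')\ \le\ \No(\theta;\ell)\ \le\ \sup\{\Nf(\theta'):\ 2\sin^2\theta'\ge\sin^2\theta\}.\]
Moreover $\Nf(\theta)\le\frac\pi2\nu^{-2}\cot^2\theta$.
\end{lemma}
\begin{proof}
Take a $\delta$ outside the exceptional set and let $M=\E[a_0a_0^T\mid\text{data}]/p$. Any estimator $u$ of unit length satisfies
\[\E(u^Ta_0)^2/p=\E\,u^TMu\le(\E\operatorname{tr}M^2)^{1/2}=\big(\E(a_0^Ta')^2/p^2\big)^{1/2}\to q .\]
So if the angle $\theta$ is attained, then $\theta'\le\theta$. An angle attained at one sample ratio is attained at all larger ones, so the exceptional set does not matter. This proves the lower bound.

If $1/\delta$ exceeds the supremum, then $\sin^2\theta'<\frac12\sin^2\theta\le1-\cos\theta$, that is, $q>\cos\theta$. One of $\pm a'$ then has angle less than $\theta$, and $\sqrt n$ held-out points identify the sign. The last claim follows from $I_\theta\ge m^2$ and \eqref{eq:m}.
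\end{proof}

\subsection{Ramps that the SVM can realize}
Define
\[D(t)=\int_{-\infty}^twf,\qquad Q(t)=\Prob(H\le t).\]
For $t\ge0$ we have
\begin{equation}\label{eq:DQ}
\frac m2\le D(t)\le m,\qquad D(t)\ge m-w(t)\bar F(t),\qquad Q(t)=W(t)+\int_t^\infty w\bar F .
\end{equation}
Let $t_1,t_2$ be independent and uniform on $[k,k+b]$. Then $U(h)=\Prob(t_1>h)$, and so
\begin{equation}\label{eq:ramp}
\E U\xi=\E D(t_1),\qquad\E U^2=\E Q(\min(t_1,t_2)).
\end{equation}

\begin{lemma}\label{lem:ramp}
Let $k>0$ satisfy $w(k)\le m$. There is exactly one $b>0$ with $b\,\E U^2=T\,\E U\xi$, and for this ramp
\[\Ns(\theta;\ell)\le\frac{\rho^4}{s^2I(U)} .\]
Furthermore, $\Ns(\theta;\ell)\le\rho^4/(s^2m^2)=\frac\pi2\nu^{-2}\cot^2\theta$.
\end{lemma}
\begin{proof}
By \eqref{eq:ramp},
\[\frac{b\,\E U^2}{\E U\xi}=\frac{b^2}{\int_k^{k+b}D}\cdot\E Q(\min(t_1,t_2)).\]
The first factor is nondecreasing in $b$ because $m/2\le D\le m$. The second is strictly increasing. The product runs from $0$ to $\infty$. So the root $b$ is unique and depends continuously on $\theta$.

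For $t\ge k$ we have $\E H\indc{H<t}\ge m-\int_t^\infty hw(h)\,dh=m-w(t)\ge0$. Averaging over $t$ gives $\E UH\ge0$. The last two equations of \eqref{eq:main} therefore define $\delta>0$ and $\lambda>0$, and $\theta_*(\lambda,\delta)=\theta$.

Now keep $k$ fixed and decrease $\theta$ to $0$. The condition $w(k)\le m$ persists, because $m$ increases. The value of $1/\delta$ varies continuously, and it tends to infinity because $I(U)\le w_0^2/W(k)$. So at every larger sample ratio some $\lambda$ gives a smaller angle. This proves the first bound. For the second, let $k\to\infty$ and use $I(U)\ge D(k)^2\to m^2$.
\end{proof}

\section{Proofs of the explicit bounds}
Let $\omega^2=(\tau^2+s^2)/\rho^2$. Then $T\le\omega^2$ and $\E\eps_\theta^2\le\omega^2$, and
\begin{equation}\label{eq:Romega}
R(\theta,\tau)=\frac{\rho^4}{s^2}\,\omega\sqrt{\omega^2+c_0}
=\cot\theta\,\sqrt{1+\frac{\tau^2}{s^2}}\,\sqrt{\rho^2\big(1+\tau^2-(1-c_0)\rho^2\big)} .
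\end{equation}
Since $2(1-c_0)<1$, the last form shows that $R/\cot\theta$, and hence $R$, is decreasing in $\theta$.

\subsection{Proof of Result~\ref{res:main}(a)}
By Lemma~\ref{lem:ramp} and \eqref{eq:Romega}, it is enough to show that either $m^2$, or $I(U)$ for a ramp as in that lemma, is at least
\begin{equation}\label{eq:target}
\frac{1}{3\omega\sqrt{\omega^2+c_0}} .
\end{equation}

\paragraph{Step 1: consequences of unimodality} Write $\eps_\theta=AX$, where $X$ is uniform on $[-1,1]$ and $A>0$ is independent of $X$. Then $\E A^2\le3\omega^2$. Put $u=\omega^2$. Jensen's inequality, first in $A^2$ and then in $x^2$, gives
\begin{equation}\label{eq:mlower}
m=w_0\,\E e^{-A^2X^2/2}\ge w_0\int_0^1e^{-3ux^2/2}\,dx=\frac{W(\sqrt{3u})}{\sqrt{3u}}\ge w(\omega).
\end{equation}
For $t>0$, the ratio $(A-t)_+/(2A^3)$ is largest at $A=3t/2$, and $(A-t)_+^2/(4A^3)$ is largest at $A=3t$. Hence
\begin{equation}\label{eq:gauss}
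\bar F(t)=\E\frac{(A-t)_+}{2A}\le\frac{2\omega^2}{9t^2},\qquad
\int_t^\infty\bar F=\E\frac{(A-t)_+^2}{4A}\le\frac{\omega^2}{9t}.
\end{equation}
The first of these is Gauss's inequality.

\paragraph{Step 2: the case $u\ge2/3$} Let $z=\sqrt{3u}\ge\sqrt2$. By \eqref{eq:mlower}, $m^2$ is at least \eqref{eq:target} provided that $z^2(W(z)^{-4}-1)\le3c_0$. The left side equals
\[z^2(1-W(z))\cdot\sum_{j=1}^4W(z)^{-j}.\]
Both factors decrease for $z\ge\sqrt2$. For the first, this follows from $1-W(z)\le w(z)/z$. Since $W(\sqrt2)>0.842$, the product is less than $2$ at $z=\sqrt2$. As $3c_0>2.18$, this case is done.

\paragraph{Step 3: a ramp for $u<2/3$} For $\beta\in(0,1]$, take
\[k=\frac{4-\beta}{3}\,\omega,\qquad b=\beta\omega .\]
Then $[k,k+b]\subset[\omega,2\omega]$, and $w(k)\le m$ by \eqref{eq:mlower}. The difference $b\,\E U^2-T\,\E U\xi$ is negative for small $\beta$. At $\beta=1$, we use $W(t)\ge w_0t(1-t^2/6)$ and $(1-T/6)^2(1+T)\ge1$ for $T\le2$ to get
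\[b\,\E U^2\ge\omega W(\omega)\ge\sqrt T\,W(\sqrt T)\ge\frac{w_0T}{\sqrt{1+T}}=Tw_0\rho\ge Tm\ge T\,\E U\xi .\]
So the difference vanishes for some $\beta\in(0,1]$, and Lemma~\ref{lem:ramp} applies to that ramp.

This family of ramps allows bounds that do not depend on $\beta$. First,
\[\E t_1^{-2}=\frac1{k(k+b)}=\frac{9}{(16+4\beta-2\beta^2)\omega^2}\le\frac9{16\omega^2}.\]
Second, $t_0=\min(t_1,t_2)$ has mean $k+b/3=4\omega/3$. Since $1/x\le(3-x)/2$ on $[1,2]$, we get $\E[\omega/t_0]\le5/6$. Now combine \eqref{eq:DQ}, \eqref{eq:ramp}, \eqref{eq:mlower}, \eqref{eq:gauss} and the concavity of $W$ on $[0,\infty)$:
\begin{align*}
\E U\xi&\ge m-\frac{w(\omega)}8\ge w_0\,G(u),& G(u)&=\int_0^1e^{-3ux^2/2}dx-\frac18e^{-u/2},\\
\E U^2&\le W\brac{\frac{4\omega}3}+\frac5{54}\,\omega w(\omega)=w_0\,\omega P(u),& P(u)&=\frac43\int_0^1e^{-8ux^2/9}dx+\frac5{54}e^{-u/2}.
\end{align*}
Thus $I(U)$ is at least \eqref{eq:target} as soon as
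\begin{equation}\label{eq:onevar}
3w_0\,G(u)^2\sqrt{u+c_0}\ge P(u)\qquad\text{for }0\le u\le2/3 .
\end{equation}

\paragraph{Step 4: proof of \eqref{eq:onevar}} The alternating Taylor bounds for the exponential give, on this interval,
\begin{align*}
G(u)&\ge\frac78\brac{1-\frac u2}+\brac{\frac9{40}-\frac1{64}-\frac{9u}{112}}u^2\ge\frac78\brac{1-\frac u2+\frac{7u^2}{40}},\\
P(u)&\le\frac43\brac{1-\frac{8u}{27}+\frac{32u^2}{405}}+\frac5{54}\brac{1-\frac u2+\frac{u^2}8}\le1.426-0.441u+0.117u^2 .
\end{align*}
By concavity and a check at the two endpoints, $\sqrt{u+c_0}\ge0.85(1+0.58u)$. Expanding the product,
\begin{align*}
\brac{1-\frac u2+\frac{7u^2}{40}}^2(1+0.58u)&\ge1-0.42u+0.02u^2+0.173u^3-0.071u^4\\
&\ge1-0.42u+0.02u^2+0.125u^3 .
\end{align*}
Also $3w_0\cdot\frac{49}{64}\cdot0.85>1.557$. Hence the left side of \eqref{eq:onevar} minus the right side is at least
\[0.131-0.213u-0.086u^2+0.194u^3 .\]
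The derivative of this cubic is convex and is negative at $0$ and at $2/3$, so the cubic decreases on $[0,2/3]$. Its value at $2/3$ exceeds $0.008$. \qed

\subsection{Proof of Result~\ref{res:main}(b)}
Here $F(h)=\Phi(h/\omega)$. Comparing the Gaussian measure of a square with that of a disc of equal area gives $W(x)^2\le1-e^{-2x^2/\pi}$ \citep{polya1949}. Equivalently, $4\Phi(x)(1-\Phi(x))\ge e^{-2x^2/\pi}$. By \eqref{eq:basic},
\begin{equation}\label{eq:Igauss}
I_\theta\le\frac2{\pi\omega^2}\,\E\exp\brac{-\frac{c_0Z^2}{2\omega^2}}=\frac{2}{\pi\omega\sqrt{\omega^2+c_0}} .
\end{equation}
So $\Nf(\theta)\ge\frac\pi2R(\theta,\tau)$ for all $\theta$. Since $R$ is decreasing in $\theta$, Lemma~\ref{lem:opt} gives the claim. \qed

\subsection{Proof of Result~\ref{res:sharp}}
The ratio is at most $6/\pi$ by \eqref{eq:sixpi} and $\No\le\Ns$. For the probit link $\nu^{-2}=1+\tau^2$, so Lemma~\ref{lem:ramp} gives
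\[\No(\theta;\ell^G_\tau)\le\tfrac\pi2(1+\tau^2)\cot^2\theta .\]
Now let the noise be uniform on $[-z,z]$ with $z=\sqrt3\,\tau>1$. Then $f\le\rho/(2z)$, so $4F\bar F\ge1-1/z$ on $|h|\le\sqrt z$. Outside this interval we use $f^2\le F\bar F/T$ and $\Prob(|Z|>\sqrt z)\le e^{-z/2}$. By \eqref{eq:basic},
\[\frac1{\Nf(\theta)}=\frac{s^2I_\theta}{\rho^4}\le\frac{\tan^2\theta}{z^2-z}+\frac{e^{-z/2}}{\cos^2\theta}.\]
The right side is increasing in $\theta$. Lemma~\ref{lem:opt} therefore gives $\No(\theta;\ell^U_\tau)\ge(3-o(1))\tau^2\cot^2\theta$ as $\tau\to\infty$. \qed

\subsection{Proof of Result~\ref{res:mixture}}
Write $\eps=Z/Y$ with $Y>0$ independent of $Z$. Let $\tau_0=1/\E Y=1/(\sqrt{2\pi}\,\ell'(0))$. By Jensen's inequality $\tau_0\le\tau$. The variable $\eps_\theta$ is again a normal scale mixture, with inverse scale $Y_\theta=\rho Y/\sqrt{1+s^2Y^2}$. This is concave in $Y$, so
\[\E Y_\theta\le\frac1{\omega_0},\qquad\text{where }\omega_0^2=\frac{\tau_0^2+s^2}{\rho^2}.\]
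The function $\mathcal U=\varphi\circ\Phi^{-1}$ is concave, and $\varphi(hY_\theta)$ is nonincreasing in $Y_\theta$. Chebyshev's association inequality and Jensen's inequality give
\[f(h)=\E[Y_\theta\varphi(hY_\theta)]\le\E Y_\theta\cdot\E\,\mathcal U(\Phi(hY_\theta))\le\mathcal U(F(h))/\omega_0 .\]
Thus $\Phi^{-1}\circ F$ is $1/\omega_0$-Lipschitz and vanishes at $0$, which implies $|F^{-1}(t)|\ge\omega_0|\Phi^{-1}(t)|$. Substituting $t=F(h)$,
\[I_\theta=\int_0^1w(F^{-1}(t))\,f(F^{-1}(t))\,\frac{dt}t\le\int_0^1w(\omega_0\Phi^{-1}(t))\,\frac{\mathcal U(t)}{\omega_0}\,\frac{dt}t .\]
The right side is the value of $I_\theta$ for the link $\ell^G_{\tau_0}$. By \eqref{eq:Igauss} and Lemma~\ref{lem:opt}, $\No(\theta;\ell)\ge\frac\pi2R(\theta,\tau_0)$. Finally, Result~\ref{res:main}(a) and \eqref{eq:R} give $\Ns(\theta;\ell)\le3(\tau/\tau_0)^2R(\theta,\tau_0)$. The ratio of the two bounds is $12\tau^2\ell'(0)^2$. \qed

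\section{Proofs for general links}
Let $J_\theta=\int f^2/F=\int_0^1f(F^{-1}(t))\,dt/t$. By \eqref{eq:basic} we have $f(F^{-1}(t))\le\sqrt{t/T}$, so
\begin{equation}\label{eq:Jtheta}
I_\theta\le J_\theta\le2/\sqrt T .
\end{equation}

\subsection{Proof of Result~\ref{res:twosided}}
Put $\Delta=1-\nu\rho=1-m/w_0=\E(1-e^{-\eps_\theta^2/2})$. Then
\begin{equation}\label{eq:Hminus}
\E H_-=\int_0^\infty hw(h)\bar F(h)\,dh=\frac{w_0\Delta}2 .
\end{equation}
The expression in the statement is a constant multiple of $\rho^4\sqrt\Delta/(s^2m^2)$. It is decreasing in $\theta$, because $(1-\nu\rho)/(1-\rho)$ and $\rho^2\sqrt{1-\rho}/(1-\rho^2)$ are nondecreasing in $\rho$. It therefore suffices to prove two claims. The first is that Lemma~\ref{lem:ramp} applies with $m^2$ or $I(U)$ at least $c\,m^2/\sqrt\Delta$. The second is that every solution of \eqref{eq:main} has $I(U)\le Cm^2/\sqrt\Delta$.

\paragraph{The first claim} If $\Delta\ge1/4$, the second bound of Lemma~\ref{lem:ramp} is enough. Otherwise choose $k>0$ with $w(k)=m$. Then $2\Delta\le k^2\le3\Delta$. Also $\rho\ge1-\Delta$, so $T\le4\Delta$. The corresponding width satisfies $b\le Tm/W(k)\le C\sqrt\Delta$. The density of $H$ is at most $w_0$, so by \eqref{eq:Hminus} and Markov's inequality,
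\[\E U^2\le Q(k+b)\le w_0(k+b+\sqrt\Delta)+\E H_-/\sqrt\Delta\le C\sqrt\Delta .\]
Since $\E U\xi\ge m/2$, the claim follows.

\paragraph{The second claim} Let $\kappa=k+b>0$. The ramp is nonincreasing, is concave on $(-\infty,\kappa]$, and vanishes at $\kappa$. There are three cases.

(i) Suppose $m\le w(2)/2$. Then $\int_0^2f\le m/(2w(2))\le1/4$. So $F\ge1/4$ on $[-2,-1]$, and $\E U^2\ge c\,U(-1)^2$. Concavity gives $U(h)\le U(-1)(1+|h|)$ for all $h$. Since $f$ is nonincreasing in $|h|$, the association inequality gives $\int|h|wf\le m$. Hence $\E U\xi\le2mU(-1)$ and $I(U)\le Cm^2$.

In the other two cases $m>w(2)/2$, and it is enough to show $I(U)\le C/\sqrt\Delta$.

(ii) Suppose $\kappa\ge\sqrt\Delta/2$, and let $d=\min(\kappa,1)/2$. If $t\le0$ and $h\in[t,t+d]$, then $U(h)\ge U(t)/2$ and $w(h)\ge e^{-1/8}w(t)$. Therefore
\[\E U^2=\E\int_{\eps_\theta}^\infty U(h)^2w(h)\,dh\ge c\,d\;\E\big[U(\eps_\theta)^2w(\eps_\theta)\indc{\eps_\theta\le0}\big].\]
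By symmetry and monotonicity,
\[\E U\xi=\E[U(\eps_\theta)w(\eps_\theta)]\le2\,\E\big[U(\eps_\theta)w(\eps_\theta)\indc{\eps_\theta\le0}\big].\]
The Cauchy--Schwarz inequality gives $I(U)\le C/d\le C/\sqrt\Delta$.

(iii) Suppose $\kappa<\sqrt\Delta/2$. By \eqref{eq:Hminus},
\[\E UH_+\le U(0)w_0\kappa^2/2\le\tfrac14U(0)\,\E H_-\le\tfrac14\E UH_- .\]
Since $\lambda>0$, the first and third equations of \eqref{eq:main} imply
\begin{equation}\label{eq:case3}
T\,\E U\xi=b\,\E U^2>-\E UH\ge\tfrac34\E UH_- .
\end{equation}
Let $S=\min(|\eps_\theta|,1)$, so that $\E S^2\ge\Delta$. On $t>0$, the function $U(-t)$ is nondecreasing and $U(-t)/t$ is nonincreasing. Hence
\[\E UH_-=\frac12\,\E\int_0^{|\eps_\theta|}U(-t)\,t\,w(t)\,dt\ge c\,\E[U(-S)S^2]\ge c\,\Delta\,\E U(-S),\]
where the last step is the association inequality. Since $\max(t,1)w(t)\le1$, we also have
\[\E U\xi\le\E[U(-|\eps_\theta|)w(\eps_\theta)]\le\E U(-S).\]
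Inserting both bounds in \eqref{eq:case3} gives $T\ge c\Delta$. By \eqref{eq:Jtheta}, $I(U)\le I_\theta\le C/\sqrt\Delta$. \qed

\subsection{Proof of Result~\ref{res:iff}}
\paragraph{The upper bound} The right side is unchanged by rescaling the noise, so we may take $\mu=1$. We may also assume that it is finite. Suppose $f\le B$. Then $F(h)\ge1/4$ for $h\ge-1/(4B)$, and splitting the integral at this point gives
\begin{equation}\label{eq:split}
I_\theta\le8B^2+w\brac{\frac1{4B}}J_\theta .
\end{equation}
Convolution does not increase the supremum of a density. By convexity, it does not increase $\int\ell'^2/\ell$ either. Together with \eqref{eq:Jtheta}, this gives $f\le\rho\min(\ell'(0),1/s)$ and $J_\theta\le\rho\min(J,2/s)$. Hence
\begin{equation}\label{eq:scalefree}
\omega\sup f\le\sqrt{1+\tau^2\ell'(0)^2},\qquad\omega J_\theta\le\sqrt{4+\tau^2J^2}.
\end{equation}
Let $\Lambda^2=4+\tau^2\ell'(0)^2+\tau^2J^2$. Then $I_\theta\le J_\theta\le\Lambda/\omega$. Taking $B=\Lambda/\omega$ in \eqref{eq:split} and using $tw(t)\le1$, we also get $I_\theta\le12\Lambda^2/\omega^2$. So $I_\theta\le C\Lambda^2/(\omega\sqrt{\omega^2+c_0})$ for all $\theta$. Lemma~\ref{lem:opt} gives $\No\ge cR/\Lambda^2$, and Result~\ref{res:main}(a) completes the bound.

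\paragraph{The lower bound} As $\theta\to0$, we have $F\to\ell$ and $f\to\ell'$ almost everywhere. By Fatou's lemma, $\liminf I_\theta\ge I_0:=\int w\ell'^2/\ell$. By Lemma~\ref{lem:opt}, $\Nf$ is bounded away from $\theta=0$, and therefore
\[\limsup_{\theta\to0}\,\sin^2\theta\;\No(\theta;\ell)\le2/I_0 .\]
With Result~\ref{res:twosided}, this gives $\mathcal K(\ell)\ge cI_0\sqrt{1-\nu}$. Apply the same argument to $\ell_\mu$:
\[\mathcal K(\ell)\ge c\int w\brac{\frac t\mu}\frac{\ell'(t)^2}{\ell(t)}\,dt\cdot\Big(\mu^2\,\E\big[1-e^{-\eps^2/(2\mu^2)}\big]\Big)^{1/2}.\]
As $\mu\to\infty$, the two factors increase to $w_0J$ and $\tau/\sqrt2$, whether or not these are finite. \qed

\subsection{Proof of Result~\ref{res:logconcave}}
A symmetric log-concave density satisfies $\tau^2\ell'(0)^2\le1/2$ \citep{hensley1980}. By \eqref{eq:scalefree}, $f\le B:=2/\omega$. Hence
\[J_\theta\le\int_0^1\min\brac{B,\sqrt{t/T}}\frac{dt}t\le B\brac{2+\log_+\frac1{TB^2}}\le\frac4\omega\brac{1+\log_+\omega+\log_+\cot\theta}.\]
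Use $I_\theta\le J_\theta$ for $\omega\le1$, and \eqref{eq:split} for $\omega>1$. In both cases
\[I_\theta\le\frac{C(1+\log_+\cot\theta)}{\omega\sqrt{\omega^2+c_0}},\qquad\text{so}\qquad\Nf(\theta)\ge\frac{c\,R(\theta,\tau)}{1+\log_+\cot\theta}.\]
The last expression is decreasing in $\theta$, because $R/\cot\theta$ is decreasing and $x/(1+\log_+x)$ is increasing in $x$. Lemma~\ref{lem:opt} and Result~\ref{res:main}(a) give the first statement.

Now let the noise be uniform on $[-1,1]$, and let $\rho\ge1/2$. For $z=\rho h\in[-1+s,0]$, we have
\[f(h)\ge\frac\rho2\,\Prob(0\le Z\le1),\qquad F(h)\le\frac12\,\E(1+z+sZ)_+\le1+z,\qquad w(h)\ge w(2).\]
Integrating over this range gives $I_\theta\ge c\log(1/s)$. By Lemma~\ref{lem:opt}, $\No(\theta;\ell)\le C/(\theta^2\log(1/\theta))$ for small $\theta$. Since $\nu<1$, Result~\ref{res:twosided} gives $\Ns(\theta;\ell)\ge c/\theta^2$. \qed

\end{document}
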